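# Nearly Optimal Batch Compression for Low-Rank Approximation via Multilevel Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Frequent Directions methods such as r-BKIFD split an $n\times d$ matrix into $s$ batches, compress each batch on its own, and merge the results. To certify projection error $1+\varepsilon$ at rank $k$, they keep about $\ell=k/\varepsilon$ rows, or $d\ell$ numbers, of every batch. This paper determines how far that size can be reduced. Suppose that the optimal error of each batch is at most a fraction $\omega\ge 6/s$ of the optimal error of the whole matrix. Then, up to logarithmic factors, $\min\{d^2,\ kd+\omega\ell(d+\ell)\}$ bits per batch are necessary and sufficient. For comparable batches and $\ell\le d$, the total is $skd+d\ell$. This improves on $sd\ell$ for r-BKIFD and on $skd+\sqrt s\,d\ell$ for the best earlier method. The bound is attained by an algorithm named ML-BKI, which keeps a few sampled vectors in full and many more at decreasing resolutions. We also prove that every deterministic compression rule needs $\Omega(d\min\{d,\ell\})$ bits per batch, however small $\omega$ is.

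**Index Terms.** Low-rank approximation, Frequent Directions, Block Krylov Iteration, multilevel sampling, lower bounds.

## I. Introduction

Low-rank approximation replaces a data matrix by its projection onto a few directions. Given $A\in\mathbb R^{n\times d}$ with best rank-$k$ approximation $A_k$, the usual goal is a rank-$k$ orthogonal projector $\widehat\Pi$ whose *projection error* satisfies

$$\|A-A\widehat\Pi\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2. \tag{1}$$

Large matrices are often available only as row batches $A=[A_{(1)};\dots;A_{(s)}]$, collected at different times or places.

Frequent Directions (FD) [2], [3] achieves (1) with a sketch of $O(\ell)$ rows, where $\ell=k/\varepsilon$. The r-BKIFD algorithm of Wang, Yi, Liao and Wang [1] accelerates FD by working in two stages. Block Krylov Iteration first reduces each batch to a small dense matrix, and FD then merges these matrices. The first stage treats every batch in isolation. Its summaries contain about $sd\ell$ numbers in all, so every batch pays the full factor $1/\varepsilon$.

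We ask how much of this cost is needed when both stages may be redesigned. Huang, Lin, Zhang and Zhang [8] reduced the total to $\widetilde O(skd+\sqrt s\,d\ell)$, provided each batch knows its share of the error. Like [1], they bound the *covariance error* $\|A^TA-B^TB\|_2$ of a sketch $B$ and deduce (1) from it.

We bound the projection error directly, and separate two tasks that these methods perform with the same vectors. Locating the important part of $\mathbb R^d$ needs full-length vectors, but only about $\ell$ of them. Ranking the directions inside that part needs many more vectors, but short sketches of them suffice. If $m$ directions compete, about $\ell^2/m$ vectors with $m$ numbers each are enough. Every value of $m$ then costs about $\ell^2$ numbers, so we can prepare for all dyadic values at once.

The contributions are as follows.

1) We propose ML-BKI, which achieves (1) with $O(kd)+\widetilde O(1+\omega\ell(d+\ell))$ numbers from a batch whose share of the error is at most $\omega$. No singular value gap is assumed. When $\ell\le d$ and there are $1/\varepsilon$ or more comparable batches, each summary is about as small as the answer itself.

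2) We prove a lower bound that matches up to logarithmic factors. It allows arbitrary encodings, arbitrary merging and shared randomness.

3) We show that the format used by r-BKIFD cannot reach this bound. Summaries made of full-length rows need about $\sqrt\omega\,\ell$ rows. Deterministic summaries of any form gain nothing from a small $\omega$.

**Notations.** Throughout, $1\le k<d$, $0<\varepsilon<1$ and $\ell=k/\varepsilon$. The matrix $M=A^TA$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and $\Pi_\star$ projects onto $k$ leading eigenvectors. We put

$$\tau=\|A-A_k\|_F^2,\qquad \tau_i=\|A_{(i)}-[A_{(i)}]_k\|_F^2 .$$

Since $\tau=\sum_i\|A_{(i)}(I-\Pi_\star)\|_F^2$, we have $\sum_i\tau_i\le\tau$. The pseudoinverse of $B$ is $B^\dagger$, and $|B|=(B^2)^{1/2}$ for symmetric $B$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(nd/\varepsilon)$.

## II. Related Work

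### A. Frequent Directions and Block Krylov Iteration

FD with $r$ rows has covariance error at most $\tau/(r-k)$ [3]. Ghashami, Liberty and Phillips [4] compress each batch by simultaneous iteration before merging. The r-BKIFD algorithm uses the Block Krylov Iteration of Musco and Musco [5] for this step. The projection error bound stated in [1] is $\frac{r+k}{r-k}\tau$ plus a term proportional to $ks\|A-A_r\|_2^2$. It can therefore certify (1) only when $r\ge2\ell$.

Woodruff [11] proved an $\Omega(d\ell)$ lower bound on the memory needed for (1) in a row stream. His proof appends heavy rows that force the answer to reveal a chosen part of the earlier input. We use the same device.

### B. Distributed Low-Rank Approximation

Compressing batches in isolation is the same as one round of communication to a coordinator. A local truncated SVD with $O(\ell)$ rows per batch suffices [6], [7].

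The closest work is [8]. There each machine sends its leading directions exactly and samples its remaining singular directions, after an exchange of norms. We adopt this split into a leading part and a residual. That paper also proves a deterministic lower bound for covariance error by making the errors of different machines add up. Theorem 3 carries this idea over to the weaker requirement (1).

Protocols in which the coordinator sends information back to the machines [8]–[10] lie outside our model and can beat our lower bounds.

### C. Multilevel Estimation

Multilevel Monte Carlo [12], [13] writes an expectation as a telescoping sum and spends fewer samples on the more expensive terms. Our levels are least-squares reconstructions from a random sketch, a standard tool of one-pass approximation [14], [15]. The new step in the upper bound is the analysis of the resulting estimator. It needs high accuracy only on the eigenvectors whose eigenvalues are comparable to $\lambda_{k+1}$.

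In the randomized lower bound, we use the independence of the messages as is customary in distributed mean estimation [16].

## III. The Proposed Algorithm

A *scheme with summary size $b$* maps each batch to a string $f_i(A_{(i)},\xi)\in\{0,1\}^b$, where $\xi$ is a shared source of randomness. It then computes $\widehat\Pi$ from the $s$ strings and $\xi$.

An input is *$\omega$-balanced* if $\tau_i\le\omega\tau$ for all $i$. Every input is $1$-balanced. If the $\tau_i$ agree up to a constant factor, the input is $O(1/s)$-balanced. A scheme is *$(\varepsilon,\omega)$-correct* if it achieves (1) with probability at least $2/3$ on every $\omega$-balanced input.

The algorithm allows a separate share $\omega_i$ for each batch. Fix a failure probability $\eta\in(0,1)$ and a large absolute constant $C$, and put

$$L=\lceil\ln(18nd^2/\eta)\rceil,\quad m_j=2^jk,\quad c_j=16(m_j+L),\quad N_j=\frac{CL^4\ell^2}{m_j}.$$

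Let $J\ge0$ be the largest integer with $m_J\le\min\{\ell,d\}$. Note that $J+1\le\min\{L,d\}$. All batches share one standard Gaussian matrix $X\in\mathbb R^{d\times c_J}$, and $X_j$ denotes its first $c_j$ columns.

Each batch first finds a matrix $Z$ with at most $2k$ orthonormal columns such that the residual $R_{(i)}=(I-ZZ^T)A_{(i)}$ satisfies

$$\|R_{(i)}\|_F^2\le2\tau_i,\qquad \|R_{(i)}\|_2^2\le2\tau_i/k. \tag{2}$$

The rank-$2k$ truncated SVD always satisfies (2). Block Krylov Iteration at rank $2k$ with $O(\log d)$ iterations satisfies it with probability $0.99$ [5, Theorem 1], and can be repeated. Any randomness used here is independent of the rest of the algorithm.

**Algorithm 1: ML-BKI, compression of batch $i$**

1. Find $Z$ satisfying (2). Output $P_{(i)}=Z^TA_{(i)}$ and $t_i=\|R_{(i)}\|_F^2$. If $t_i=0$, stop.
2. A *sample* is a row of $R_{(i)}$, chosen with probability proportional to its squared norm and scaled to a unit column vector $x$. All samples are independent.
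3. For $j=0,\dots,J-1$, draw a list $\mathcal S_{ij}$ of $\lceil\omega_iN_j\rceil$ samples, and output $X_{j+1}^Tx$ for each.
4. Draw two more lists $\mathcal S_{iJ}$ and $\mathcal S_{i*}$, each of $\lceil\omega_iN_J\rceil$ samples, and output them in full.

For $j\in\{0,\dots,J,*\}$, define

$$\widetilde T_j=\sum_{i:\,t_i>0}\frac{t_i}{|\mathcal S_{ij}|}\sum_{x\in\mathcal S_{ij}}xx^T .$$

Each $\widetilde T_j$ is an unbiased estimator of $T=\sum_iR_{(i)}^TR_{(i)}$, and $M=\sum_iP_{(i)}^TP_{(i)}+T$.

**Algorithm 2: ML-BKI, merging**

1. Form the pilot estimate $\widetilde M=\sum_iP_{(i)}^TP_{(i)}+\widetilde T_*$.
2. For $j=1,\dots,J$, let $U_j$ hold $m_j$ leading eigenvectors of $\widetilde M$, and put $\Gamma_j=U_j(X_j^TU_j)^\dagger X_j^T$. Put $\Gamma_0=0$ and $\Gamma_{J+1}=I$.
3. Form
$$\widehat M=\sum_iP_{(i)}^TP_{(i)}+\sum_{j=0}^J\Big(\Gamma_{j+1}\widetilde T_j\Gamma_{j+1}^T-\Gamma_j\widetilde T_j\Gamma_j^T\Big).$$
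4. Return the projector $\widehat\Pi$ onto eigenvectors for the $k$ largest eigenvalues of $\widehat M$.

Step 3 uses only the summaries, because for $j<J$ both $\Gamma_jx$ and $\Gamma_{j+1}x$ are determined by $X_{j+1}^Tx$. If each $\widetilde T_j$ is replaced by $T$, the sum telescopes and $\widehat M$ becomes $M$.

## IV. Error Bounds

We begin with three known tools. All proofs are in the Appendix.

**Lemma 1** (Matrix Bernstein inequality [17, Theorem 6.1.1]). *Let $Y_a$ be finitely many independent, centered $d\times d$ matrices with $\|Y_a\|_2\le R$. Suppose that $\|\sum_a\mathbb E\,Y_aY_a^T\|_2$ and $\|\sum_a\mathbb E\,Y_a^TY_a\|_2$ are at most $\sigma^2$. Then, with probability at least $1-2de^{-L}$,*

$$\Big\|\sum_aY_a\Big\|_2\le\sqrt{2\sigma^2L}+\tfrac23RL.$$

**Lemma 2** ([18, Propositions 10.1 and 10.3], [19, Theorem II.13]). *Let $\Xi$ be a $c\times m$ standard Gaussian matrix, and let $B_1,B_2$ be fixed. With probability at least $1-e^{-L}$,*

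$$\|B_1\Xi B_2\|_2\le\|B_1\|_F\|B_2\|_2+\|B_1\|_2\|B_2\|_F+\sqrt{2L}\,\|B_1\|_2\|B_2\|_2 .$$

*If $c\ge m$, then $\sigma_{\min}(\Xi)\ge\sqrt c-\sqrt m-\sqrt{2L}$ with probability at least $1-e^{-L}$.*

The next identity replaces the passage from covariance error to projection error. It is familiar from the excess risk analysis of PCA [20].

**Lemma 3.** *Let $\Pi$ be a rank-$k$ orthogonal projector, $D=\Pi-\Pi_\star$, and $\mathcal E=\|A-A\Pi\|_F^2-\tau$. Then $\|D\|_F^2\le2k$ and*

$$\mathcal E=-\operatorname{tr}(MD)=\operatorname{tr}\big(D\,|M-\lambda_{k+1}I|\,D\big)\ge\tfrac12(\lambda_k-\lambda_{k+1})\|D\|_F^2 .$$

### A. Error Bound for ML-BKI

**Theorem 1** (Projection error of ML-BKI). *Suppose that $\tau_i\le\omega_i\tau$ for all $i$. Then ML-BKI achieves (1) with probability at least $1-\eta$. The summary of batch $i$ consists of*

$$O\big(kd+L^2+\omega_iL^5\,\ell(d+\ell)\big)$$

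*real numbers.*

**Remark 1.** The shares $\omega_i=\tau_i/\sum_j\tau_j$ are valid for every input, with $0/0=0$. They sum to at most one. Hence, once the single number $\sum_j\tau_j$ is known to all batches, a total of $O(skd)+\widetilde O(s+d\ell+\ell^2)$ numbers suffices with no balance assumption.

### B. Lower Bounds

In this subsection, $c>0$ and $C_0$ are absolute constants, and we assume

$$d\ge C_0k,\qquad \varepsilon\le c,\qquad 6/s\le\omega\le1. \tag{3}$$

Both theorems hold even if every batch has $d$ rows and integer entries of magnitude $O(\sqrt{sd})$.

**Theorem 2** (Randomized schemes). *Every $(\varepsilon,\omega)$-correct scheme has summary size*

$$b\ge c\min\{d^2,\ kd+\omega\ell(d+\ell)\}.$$

**Theorem 3** (Deterministic schemes). *Every deterministic $(\varepsilon,\omega)$-correct scheme has summary size $b\ge c\,d\min\{d,\ell\}$.*

Thus the local truncated SVD, which Block Krylov Iteration approximates, is optimal among deterministic rules up to the word length. Rounding the output of Algorithm 1 gives the randomized optimum.

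**Corollary 1.** *Assume (3), and consider batches with at least $d$ rows and integer entries bounded by a sufficiently large fixed polynomial in $nd$. The least summary size of an $(\varepsilon,\omega)$-correct scheme is*

$$\widetilde\Theta\big(\min\{d^2,\ kd+\omega\ell(d+\ell)\}\big)\ \text{bits}.$$

**Corollary 2.** *Assume (3) and $\sqrt\omega\,\ell\ge C_0k+1$. Suppose that each summary of an $(\varepsilon,\omega)$-correct scheme consists of $r$ vectors from the row space of its batch, rounded entrywise to $\beta_0$ bits. Then $r=\Omega(\min\{d,\sqrt\omega\,\ell\}/\beta_0)$.*

**Remark 2.** Corollary 2 covers the first stage of r-BKIFD with any starting matrix and any number of iterations, followed by any merging rule. It explains why ML-BKI stores most of its vectors in shortened form.

### C. Comparison with Existing Algorithms

Table I lists total summary sizes for $\omega=6/s$ and $\ell\le d$, omitting logarithmic factors. "Feedback" means that the merging stage sends information other than norms back to the batches.

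**Table I. Total size of the summaries for guarantee (1)**

| Method | Total size | Feedback |
|---|---|---|
| Local SVD [6], [7], r-BKIFD [1] | at least $sd\ell$ | no |
| Singular value sampling [8] | $skd+\sqrt s\,d\ell$ | no |
| Two-sided sketching [9] | $skd+s\cdot\mathrm{poly}(k/\varepsilon)$ | yes |
| Combination of the last two [8] | $skd+\sqrt s\,\ell\min\{d,k/\varepsilon^2\}$ | yes |
| **ML-BKI** | $skd+d\ell$ | no |
| **Lower bound, randomized** | $skd+d\ell$ | no |
| **Lower bound, deterministic** | $sd\ell$ | no |

The possible saving over $sd\ell$ is therefore $\min\{s,1/\varepsilon\}$, up to logarithmic factors. At $s=1/\varepsilon$, the saving over singular value sampling is $\varepsilon^{-1/2}$. If also $d=\ell$, ML-BKI uses $\widetilde O(k^2\varepsilon^{-2})$ numbers, whereas both bounds of [8] are $\widetilde O(k^2\varepsilon^{-5/2})$.

### D. Complexity Analysis

Each batch runs Block Krylov Iteration at rank $2k$, independently of $\varepsilon$. For a batch with $n_i$ rows, the row norms of $R_{(i)}$ cost $O(\mathrm{nnz}(A_{(i)})k+(n_i+d)k^2)$ operations. Forming and sketching the samples costs $O(d)$ operations per number output. Merging costs $\widetilde O(d^3)$ operations, plus $O(d)$ per number received.

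Unlike FD, the merging stage keeps the summaries until the end. The saving is in what the batches store or transmit, and we make no claim about covariance error.

## V. Conclusion

We determined, up to logarithmic factors, how much must be kept from each separately compressed batch to obtain a $(1+\varepsilon)$ rank-$k$ approximation. With shared randomness, the factor $1/\varepsilon$ can be divided among the batches in proportion to their errors. With deterministic compression, every batch may have to pay it.

The results are theoretical, and the constants in Theorem 1 are far from optimized. It remains open whether the logarithmic factors can be removed, and whether the Gaussian matrix must be shared.

## Appendix: Proofs

*Proof of Lemma 3.* Let $v_a$ be eigenvectors of $M$, the first $k$ spanning the range of $\Pi_\star$. Put $p_a=\|\Pi v_a\|^2$ and $\theta=\lambda_{k+1}$. Then $\|Dv_a\|^2$ equals $1-p_a$ for $a\le k$, and $p_a$ for $a>k$. Since $\sum_ap_a=k$, we have $\|D\|_F^2=2\sum_{a\le k}(1-p_a)$ and

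$$\mathcal E=-\operatorname{tr}(MD)=\sum_{a\le k}(\lambda_a-\theta)(1-p_a)+\sum_{a>k}(\theta-\lambda_a)p_a .$$

All claims follow. ∎

*Proof of Theorem 1.* We first count the output. The matrix $P_{(i)}$ has at most $2kd$ entries. Since $m_J>\min\{\ell,d\}/2$, the full samples take $O(d+\omega_iL^4\ell(d+\ell))$ numbers. The other samples take at most

$$\sum_{j<J}16(2m_j+L)(1+\omega_iN_j)=O(d+L^2+\omega_iL^5\ell^2).$$

If $\tau=0$, all residuals vanish and $\widehat M=M$. Otherwise, rescale $A$ so that $\tau=1/2$, and condition on the matrices $Z$. By (2),

$$T\preceq M,\qquad \operatorname{tr}T\le1,\qquad \|T\|_2\le1/k,\qquad t_i\le\omega_i .$$

Put $\delta=1/\ell$, $\theta=\lambda_{k+1}>0$ and $\vartheta=\min\{2\theta,1/k\}$. Let $H$ be the spectral projector of $M$ for the interval $[\theta/2,2\theta]$. Since $\sum_{a>k}\lambda_a=1/2$,

$$\operatorname{rank}H\le k+1/\theta\le3/\vartheta,\qquad \|HTH\|_2\le\vartheta . \tag{4}$$

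Below, $x$ ranges over the at most $n$ unit vectors that can be sampled.

**Step 1: sampling error.** Put $E_j=\widetilde T_j-T$ and $N_*=N_J$. Let $B_1,B_2$ be $d\times d$ matrices that are independent of the level-$j$ samples. Suppose that $\|B_ux\|^2\le a_u$ for all $x$ and $\|B_uTB_u^T\|_2\le v_u$, for $u=1,2$.

Every sample has weight at most $1/N_j$ in $\widetilde T_j$. Hence the centered summands of $B_1E_jB_2^T$ have norm at most $2\sqrt{a_1a_2}/N_j$. The two variance sums in Lemma 1 are bounded by $a_2B_1TB_1^T/N_j$ and $a_1B_2TB_2^T/N_j$. With probability at least $1-2de^{-L}$, therefore,

$$\|B_1E_jB_2^T\|_2\le\sqrt{\frac{2L\max\{a_1v_2,a_2v_1\}}{N_j}}+\frac{4L\sqrt{a_1a_2}}{3N_j}. \tag{5}$$

We shall use $m_jN_j=CL^4\ell^2$ and $N_j\ge CL^4\ell$, and we take $C=7200^2$.

**Step 2: the pilot estimate.** Apply (5) to $E_*=\widetilde M-M$ with $B_1=B_2=(M+\delta I)^{-1/2}$, $a_u=\ell$ and $v_u=1$. The right side is below $1/4$, so

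$$\tfrac12(M+\delta I)\preceq\widetilde M+\delta I\preceq\tfrac32(M+\delta I). \tag{6}$$

For $1\le j\le J$, put $Q_j=I-U_jU_j^T$. We claim that

$$\|Q_jMQ_j\|_2\le6/m_j . \tag{7}$$

This is trivial if $m_j=d$. Otherwise, (6) bounds the left side by $2(\lambda_{m_j+1}(\widetilde M)+\delta)\le3(\lambda_{m_j+1}+\delta)$. Now use $\delta\le1/m_j$ and $\lambda_{m_j+1}\le\tau/(m_j-k)\le1/m_j$.

**Step 3: reconstruction error.** Put $\Psi_j=I-\Gamma_j$. We show that, with high probability over $X$, for all $0\le j\le J+1$ and all $x$,

$$\|\Psi_jT\Psi_j^T\|_2\le\frac{30}{m_j},\qquad \|\Psi_jx\|^2\le9,\qquad \|H\Psi_jx\|^2\le\frac{49L}{\vartheta m_j}. \tag{8}$$

For $\Psi_0=I$, these follow from $\|T\|_2\le1/k$ and $\vartheta k\le1$. For $\Psi_{J+1}=0$ they are trivial.

Fix $1\le j\le J$, condition on the pilot samples, and drop the index $j$. The matrix $\Xi=X^TU$ is standard Gaussian. Since $\sqrt m+\sqrt{2L}\le\sqrt c/2$, Lemma 2 shows that $\Xi$ has full column rank and

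$$\|\Xi^\dagger\|_2\le\frac2{\sqrt c}\le\frac1{2\sqrt m}.$$

Thus $\Psi U=0$, and $\Psi=Q-U\Xi^\dagger X^TQ$. The matrix $X^TQ$ is independent of $\Xi$, so we may condition on $\Xi$ and apply Lemma 2 to it. Together with (7), this gives

$$\|\Psi T^{1/2}\|_2\le\sqrt{\frac6m}+\frac2{\sqrt c}\Big((\sqrt m+\sqrt{2L})\sqrt{\frac6m}+1\Big)\le\frac{2\sqrt6+1/2}{\sqrt m}\le\sqrt{\frac{30}m},$$

$$\|\Psi x\|\le1+\frac2{\sqrt c}\big(\sqrt m+1+\sqrt{2L}\big)\le3 .$$

Since $H\preceq(2/\theta)M$, inequality (7) also gives $\|HQ\|_2^2\le24/(\vartheta m)$. The matrix $HU\Xi^\dagger$ has rank at most $3/\vartheta$ by (4). As $\vartheta\le1$, we obtain

$$\|H\Psi x\|\le\sqrt{\frac{24}{\vartheta m}}+\frac{\sqrt{3/\vartheta}+1+\sqrt{2L}}{2\sqrt m}\le7\sqrt{\frac L{\vartheta m}} .$$

This proves (8), except with probability $J(2n+2)e^{-L}$.

**Step 4: three estimates at each level.** Condition on the pilot samples and on $X$. Fix $0\le j\le J$, and let $E=E_j$ and $\Psi\in\{\Psi_j,\Psi_{j+1}\}$. Both choices of $\Psi$ satisfy (8) with $m_j$. We apply (5) three times, using (4), (8) and $\delta m_j\le1$ to obtain the following upper bounds.

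| $B_1$ | $B_2$ | $\max\{a_1v_2,a_2v_1\}$ | $a_1a_2$ |
|---|---|---|---|
| $\Psi$ | $\Psi$ | $270/m_j$ | $81$ |
| $H$ | $H\Psi$ | $49L/m_j$ | $9$ |
| $(M+\delta I)^{-1/2}$ | $\Psi$ | $30/(\delta m_j)$ | $9/\delta$ |

In the second row, $a_1=1$, $v_1=\vartheta$, $a_2=\min\{9,49L/(\vartheta m_j)\}$ and $v_2=30/m_j$. The factor $\vartheta$ cancels in $a_2v_1$, which is why the same sample sizes work for every spectrum.

Put $F=E\Psi^T$ and $\gamma=36/(\sqrt C\,L)=1/(200L)$. Then

$$\|\Psi E\Psi^T\|_2\le\gamma\delta,\qquad \|HFH\|_2\le\gamma\delta,\qquad \|(M+\delta I)^{-1/2}F\|_2\le\gamma\sqrt\delta . \tag{9}$$

The total failure probability of Steps 2–4 is at most $(J+1)(2n+2+14d)e^{-L}\le18nd^2e^{-L}\le\eta$. The rest of the argument is deterministic.

**Step 5: projection error.** Let $D$ and $\mathcal E$ be as in Lemma 3 with $\Pi=\widehat\Pi$. Put

$$W=|M-\theta I|+\delta I,\qquad \Delta^2=\mathcal E+2k\delta .$$

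Lemma 3 gives $\operatorname{tr}(DWD)\le\Delta^2$. Since $D$ has rank at most $2k$, any matrices $B,B'$ with $BB^T\preceq\alpha W$ satisfy

$$|\operatorname{tr}(DBB')|\le\sqrt{2k}\,\|DB\|_F\|B'\|_2\le\sqrt{2k\alpha}\,\Delta\,\|B'\|_2 . \tag{10}$$

Write $\bar H=I-H$. Checking each eigenvalue of $M$ shows that

$$\bar H(M+\delta I)\preceq2W,\qquad (2\theta+\delta)\bar H\preceq4W,\qquad \delta I\preceq W .$$

We split $F=\bar HF+HF\bar H+HFH$ and use (9), (10) and $\sqrt{2k\delta}\le\Delta$.

- Taking $B=\bar H(M+\delta I)^{1/2}$ gives $|\operatorname{tr}(D\bar HF)|\le\sqrt2\,\gamma\Delta^2$.
- By (9), $\|HF\|_2\le\gamma\sqrt{(2\theta+\delta)\delta}$. Transposing and taking $B=\bar H$ gives $|\operatorname{tr}(DHF\bar H)|\le2\gamma\Delta^2$.
- Taking $B=I$ bounds both $|\operatorname{tr}(DHFH)|$ and $|\operatorname{tr}(D\Psi E\Psi^T)|$ by $\gamma\Delta^2$.

For $\Gamma=I-\Psi$, we have $\Gamma E\Gamma^T-E=\Psi E\Psi^T-F-F^T$. Consequently,

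$$|\operatorname{tr}(D(\Gamma E\Gamma^T-E))|\le10\gamma\Delta^2 .$$

By telescoping,

$$\widehat M-M=\sum_{j=0}^J\Big[(\Gamma_{j+1}E_j\Gamma_{j+1}^T-E_j)-(\Gamma_jE_j\Gamma_j^T-E_j)\Big].$$

The choice of $\widehat\Pi$ gives $\operatorname{tr}(\widehat MD)\ge0$. Since $k\delta=\varepsilon$, it follows that

$$\mathcal E\le\operatorname{tr}(D(\widehat M-M))\le20(J+1)\gamma\Delta^2\le\tfrac1{10}(\mathcal E+2\varepsilon). \tag{11}$$

Hence $\mathcal E\le2\varepsilon/9\le\varepsilon\tau$. ∎

Theorems 2 and 3 use the same family of inputs, which we now describe.

**The hard inputs.** Let $w=z^2$ be the largest perfect square not exceeding $d/2$, so that $w\ge d/8$. Choose $C_0$ so that $w\ge1700k$. Put $p=\lceil4/\omega\rceil$. Then $p\le5/\omega$ and $p+1\le s$.

Take integers $1\le g\le p$ and $2k\le h\le w$, and sign matrices $S_1,\dots,S_g\in\{\pm1\}^{h\times w}$. Stack the $h\times d$ matrices $[\,zI_h,\ S_u,\ 0\,]$ in order. Divide the $gh$ rows among the first $p$ batches, giving each at most $\lceil gh/p\rceil\le h$ consecutive rows. On the first $h+w$ coordinates, these rows have Gram matrix

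$$G=\begin{pmatrix}gwI_h&zY\\ zY^T&\sum_uS_u^TS_u\end{pmatrix},\qquad Y=\sum_{u=1}^gS_u .$$

Batch $p+1$ is a *query*. It consists of the rows $\sqrt\beta\,e_a^T$ for $a$ in a $k$-element set $\mathcal I\subseteq\{1,\dots,h\}$, where $\beta$ is chosen below. All remaining rows are zero.

These inputs are $\omega$-balanced. Indeed, each nonzero row in the first $p$ batches has squared norm $2w$, so those batches have $\tau_i\le2w(\lceil gh/p\rceil-1)\le2ghw/p$. The other batches have $\tau_i=0$. Eigenvalue interlacing gives $\tau\ge(h-k)gw\ge ghw/2$. Therefore $\tau_i\le4\tau/p\le\omega\tau$.

**Lemma 4.** *There is an absolute constant $C_1\ge1$ with the following property. If $g=1$ or $h=w$, and all signs are independent and uniform, then $\|G-gwI\|_2\le C_1w\sqrt g$ with probability at least $0.99$.*

*Proof.* We use [21, Theorem 5.39]. If an $N\times w$ matrix has independent isotropic rows of bounded subgaussian norm, then its singular values lie within $C'\sqrt w+t$ of $\sqrt N$ with probability at least $1-2e^{-c't^2}$. The constants depend only on the subgaussian bound.

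Apply this with a large constant $t$ to $Y/\sqrt g$ and to $[S_1;\dots;S_g]$. The first application gives $z\|Y\|_2=O(w\sqrt g)$. The second gives $\|\sum_uS_u^TS_u-gwI\|_2=O(w\sqrt g)$ in both cases. ∎

Let $Y_{\mathcal I}$ consist of the rows of $Y$ indexed by $\mathcal I$. Let $\widehat Y_{\mathcal I}$ be $\beta/z$ times the submatrix of $\widehat\Pi$ with rows $\mathcal I$ and columns $h+1,\dots,h+w$. Put $c_1=(1600\cdot7680\,C_1^2)^{-1}$. We take $c\le c_1/2$ in (3), so that $c_1\ell\ge2k$.

**Lemma 5.** *Let $\nu\ge1$ and $\kappa=C_1w\nu$, and let $\beta$ be a perfect square in $[240C_1\kappa,\,960C_1\kappa]$. Suppose that $\|G-gwI\|_2\le\kappa$ and $gh\le c_1\nu\ell$. If $\widehat\Pi$ satisfies (1), then*

$$\|\widehat Y_{\mathcal I}-Y_{\mathcal I}\|_F\le\nu\sqrt{kw}/20 .$$

*Proof.* Let $K=G-gwI$, and let $\Pi_{\mathcal I}$ project onto the coordinates in $\mathcal I$. On the first $h+w$ coordinates, $M=gwI+K+\beta\Pi_{\mathcal I}$, and $M$ vanishes elsewhere. Thus $\lambda_k-\lambda_{k+1}\ge\beta-2\kappa\ge\beta/2$. Also $\tau\le\operatorname{tr}G=2ghw$. Lemma 3 yields

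$$\beta\|\widehat\Pi-\Pi_\star\|_F\le\sqrt{8\varepsilon\beta ghw}\le\nu w\sqrt k/40 . \tag{12}$$

We now work on the first $h+w$ coordinates, which contain the range of $\Pi_\star$. Put $D_0=\Pi_\star-\Pi_{\mathcal I}$. Optimality of $\Pi_\star$ gives $\operatorname{tr}((K+\beta\Pi_{\mathcal I})D_0)\ge0$, that is,

$$\tfrac\beta2\|D_0\|_F^2\le\operatorname{tr}(KD_0)\le\kappa\sqrt{2k}\,\|D_0\|_F .$$

Hence $\|D_0\|_F\le2\sqrt{2k}\,\kappa/\beta$. Since $\Pi_\star$ commutes with $K+\beta\Pi_{\mathcal I}$,

$$\Pi_{\mathcal I}(\beta\Pi_\star-K)(I-\Pi_{\mathcal I})=\Pi_{\mathcal I}(D_0K-KD_0)(I-\Pi_{\mathcal I}).$$

The right side has Frobenius norm at most $6\sqrt k\,\kappa^2/\beta\le\nu w\sqrt k/40$. The submatrix of $K$ with rows $\mathcal I$ and columns $h+1,\dots,h+w$ is $zY_{\mathcal I}$. Adding (12) and dividing by $z$ proves the lemma. ∎

*Proof of Theorem 2.* First let one batch be $[I_k,S]$ with $S\in\{\pm1\}^{k\times(d-k)}$, and let all other rows be zero. This input is balanced and has $\tau=0$, so a correct answer determines $S$. Some value of $\xi$ succeeds for at least two thirds of the matrices $S$. Hence

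$$b\ge k(d-k)-1. \tag{13}$$

Next take the hard inputs with $\nu=\sqrt g$ and $\beta$ as in Lemma 5. Assume that $h\sqrt g\le c_1\ell$, and that $g=1$ or $h=w$. Choose the signs and $\mathcal I$ uniformly and independently. Fix $\xi$ so that (1) holds with probability at least $2/3$ over this choice. Let $f=(f_1,\dots,f_p)$ be the first $p$ summaries, and put $\bar Y=\mathbb E[Y\mid f]$.

For a sign $\sigma$ held by batch $i$, independence of the batches gives $\mathbb E[\sigma\mid f]=\mathbb E[\sigma\mid f_i]$. Pinsker's inequality gives

$$\mathbb E\big(\mathbb E[\sigma\mid f_i]\big)^2\le2\,\mathrm I(\sigma;f_i),$$

where $\mathrm I$ is mutual information in nats. The signs of batch $i$ are independent, so these mutual informations sum to at most the entropy of $f_i$, which is at most $b$.

The $g$ signs that form one entry of $Y$ lie in different batches, because a batch holds at most $h$ consecutive rows. Their conditional means are therefore independent and centered. Summing over all entries gives

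$$\mathbb E\|\bar Y\|_F^2\le2pb .$$

Let $V=\widehat Y_{\mathcal I}/\|\widehat Y_{\mathcal I}\|_F$, or any fixed matrix of unit Frobenius norm if $\widehat Y_{\mathcal I}=0$. It is a function of $f$ and $\mathcal I$. Thus, in the Frobenius inner product,

$$\mathbb E\langle V,Y_{\mathcal I}\rangle=\mathbb E\langle V,\bar Y_{\mathcal I}\rangle\le\sqrt{2pbk/h}. \tag{14}$$

For a bound from below, put $\rho=\sqrt{gkw}$ and $\zeta=\big|\|Y_{\mathcal I}\|_F-\rho\big|$. The variable $\|Y_{\mathcal I}\|_F^2$ has mean $\rho^2$ and variance at most $2g^2kw$. Therefore

$$\mathbb E\zeta\le\sqrt{2g^2kw}/\rho=\sqrt{2g}\le0.035\rho .$$

By Lemmas 4 and 5, $\|\widehat Y_{\mathcal I}-Y_{\mathcal I}\|_F\le\rho/20$ with probability at least $0.65$. On that event, $\langle V,Y_{\mathcal I}\rangle\ge\|Y_{\mathcal I}\|_F-\rho/10\ge0.9\rho-\zeta$. In every case, $\langle V,Y_{\mathcal I}\rangle\ge-\rho-\zeta$. Hence

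$$\mathbb E\langle V,Y_{\mathcal I}\rangle\ge(0.585-0.35-0.035)\rho=\rho/5 .$$

Comparison with (14) gives $b\ge ghw/(50p)$. It remains to choose $g$ and $h$.

- If $c_1\ell<w$, take $g=1$ and $h=\lfloor c_1\ell\rfloor$. Then $b=\Omega(\omega\ell d)$, and $\ell=O(d)$.
- If $c_1\ell\ge w$, take $h=w$ and $g=\min\{p,\lfloor(c_1\ell/w)^2\rfloor\}$. Then $b=\Omega(\min\{d^2,\omega\ell^2\})$, and $d=O(\ell)$.

In both cases, $b=\Omega(\min\{d^2,\omega\ell(d+\ell)\})$. Together with (13), this proves the theorem. ∎

*Proof of Theorem 3.* Take the hard inputs with $g=\nu=p$, $h=\min\{w,\lfloor c_1\ell\rfloor\}$, and $\beta$ as in Lemma 5. Batch $u\le p$ then holds exactly $[zI_h,S_u,0]$.

Call a sign matrix *good* if it satisfies the conclusion of Lemma 4 for $g=1$. For each $u$, there is a set $\mathcal F_u$ of good matrices on which $f_u$ is constant and whose density in $\{\pm1\}^{h\times w}$ is at least $2^{-b-1}$.

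Draw one uniform sign matrix $S$. Let $S_u$ be a nearest point of $\mathcal F_u$ to $S$ in Hamming distance, and let $d_u$ be that distance. The bounded differences inequality [22] gives

$$2^{-b-1}\le\mathbb P(d_u=0)\le\exp\big(-2(\mathbb Ed_u)^2/(hw)\big).$$

Thus $\mathbb Ed_u\le\sqrt{hw(b+1)}$. For an independent uniform $\mathcal I$, the triangle and Jensen inequalities yield

$$\mathbb E\|Y_{\mathcal I}-gS_{\mathcal I}\|_F\le2g\Big(\frac kh\sqrt{hw(b+1)}\Big)^{1/2}=2g\sqrt{kw}\Big(\frac{b+1}{hw}\Big)^{1/4}.$$

All $S_u$ are good, so $\|G-gwI\|_2\le C_1wg$. Lemma 5 then gives $\|\widehat Y_{\mathcal I}-Y_{\mathcal I}\|_F\le g\sqrt{kw}/20$.

On the other hand, the summaries do not depend on $S$, so $\widehat Y_{\mathcal I}$ depends only on $\mathcal I$. Pairing $S$ with $-S$ gives $\mathbb E\|\widehat Y_{\mathcal I}-gS_{\mathcal I}\|_F\ge g\sqrt{kw}$. The three estimates imply

$$1\le\frac1{20}+2\Big(\frac{b+1}{hw}\Big)^{1/4}.$$

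Hence $b+1\ge hw/20$, and $b=\Omega(d\min\{d,\ell\})$. ∎

*Proof of Corollary 1.* The lower bound is Theorem 2. Sending $A_{(i)}^TA_{(i)}$ exactly takes $\widetilde O(d^2)$ bits. It remains to round the output of ML-BKI, run with the exact SVD and $\eta=1/10$. We distinguish batches by rank, as in [9], [14].

A batch of rank at most $2k$ has zero residual. It sends a maximal independent set $B$ of its rows, together with the integer matrix $BA_{(i)}^TA_{(i)}B^T$. These $\widetilde O(kd)$ bits determine $A_{(i)}^TA_{(i)}=P_{(i)}^TP_{(i)}$ exactly.

Now suppose that some batch has rank above $2k$. The product of its nonzero squared singular values is a positive integer. Its singular values therefore satisfy $\sigma_{k+1}\ge1/\sigma_1$, and so $\tau\ge(nd)^{-O(1)}$. Every such batch rounds its output to multiples of $(nd/\varepsilon)^{-C_2}$, for a large constant $C_2$.

With probability at least $0.99$, the norm $\|X\|_F$ is polynomially bounded. Each number then takes $O(\log(nd/\varepsilon))$ bits. We use the normalization $\tau=1/2$ from the proof of Theorem 1.

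Rounding changes $\widetilde M$ by at most $\delta/10$ in spectral norm. Since the bound in Step 2 was $1/4$, inequality (6) still holds. For the resulting $U_j$, Step 3 gives $\|(X_j^TU_j)^\dagger\|_2\le1$, so rounding also changes $\widehat M$ by at most $\delta/10$. This adds at most $2k\delta/10=\varepsilon/5$ to the right side of (11). Thus $\mathcal E\le4\varepsilon/9\le\varepsilon\tau$. ∎

*Proof of Corollary 2.* Put $d'=\lfloor\min\{d,\sqrt\omega\,\ell\}\rfloor$, and run the scheme on inputs supported on the first $d'$ columns. The summary vectors vanish on the other columns, so each summary is described by $rd'\beta_0$ bits.

Project the output subspace onto these coordinates and, if necessary, enlarge it to dimension $k$. Neither operation increases the projection error. We obtain a correct scheme in dimension $d'$. Since $\omega\ell^2\ge d'^2$, Theorem 2 gives $rd'\beta_0\ge c\,d'^2$. ∎
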